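\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Maj}{\textit{Maj}}

\begin{document}

\title{On the Trade-off among the Number of Trees, the Number of Nodes,
and the Error in a Random Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how large the trees must become when an arbitrary
bag of $n$ decision trees of size $s$ is replaced by a bag of $T<n$ trees
whose majority vote may differ from the original one with probability
$\eps$ under a given distribution.
As a main result, we show that the answer is $s^{\Theta(\log((n-T)/\eps))}$
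whenever $T$ is at least a constant fraction of $n$ and $\eps$ lies between
$\exp(-n^{\Omega(1)})$ and a small constant.
Thus a polynomial increase in size suffices exactly when both the number of
removed trees and $1/\eps$ are bounded, and halving a forest costs
$s^{\Theta(\log n)}$ even with constant error.
For smaller $T$, down to $n^{1-\Omega(1)}$, the exponent is
$(n/T)^2\log((n-T)/\eps)$ up to a factor $O(\log(n/T))$.
We also determine the exponent up to a factor $O(\log n)$ for every $T$ when
$\eps$ is polynomially small, and we give a lower bound of
$\Omega(n/\sqrt{T})$ on it when no error is allowed.
\end{abstract}

\section{Introduction}

A random forest \cite{breiman01} classifies a sample by the majority vote of
a bag of decision trees.
A trained forest often has hundreds of trees, and many methods have been
proposed for replacing an ensemble by a smaller one that behaves in the same
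way, either approximately \cite{margineantu97,painsky18} or exactly
\cite{emine24}.
It is known that merging all trees into a single one may require exponential
size \cite{komusiewicz23}.
Much less is known about the cost of going from $n$ trees to, say, $n/2$.

A related question has been studied in circuit complexity, namely how to
express a majority as a majority of smaller majorities
\cite{engels20,hrubes19,kulikov19}.
In particular, Kulikov and Podolskii showed that fan-in $n^{2/3+o(1)}$ is
necessary and sufficient for randomized circuits of this kind
\cite{kulikov19}.
The lower bounds in these papers concern threshold gates at the bottom level,
whereas a decision tree is adaptive and need not be monotone.
Lecomte, Ramakrishnan, and Tan allowed arbitrary bottom gates of small fan-in
\cite{lecomte22}.
Their top gate is arbitrary as well, and then constant fan-in already
suffices to halve the number of votes.

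For forests, Kumano and Akutsu showed that $T$ trees need
$\Omega((2^n/\sqrt{n})^{2/(T+1)})$ nodes to represent the majority of $n$
variables \cite{kumano22}. This bound is a constant when $T=\Omega(n)$.
Akutsu, Melkman, and Takasu introduced the problem that we study here
\cite{akutsu23}: given any bag of $n$ trees of size $s$ and any distribution
on samples, find a bag of $T<n$ trees that rarely disagrees with it.
For constants $c$ and $K$ and $T=n-2c$, they obtained trees of size
$O(s^{(2K+11)^c})$ with error $c/2^K$.
They also asked whether polynomial size is possible without errors.
To our knowledge, it was not known whether the exponent has to grow with $c$
or with $K$ at all.

We determine this exponent. Write the worst-case size of the new trees as
$s^{\kappa}$, let $\eps$ be the permitted error, and put
\[
k=\Bigl(\frac{n}{T}\Bigr)^2\ln\frac{n-T}{\eps}.
\]
Our main result (Theorem~\ref{thm:main}) is that
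\[
\Omega\Bigl(\frac{k}{\ln(2n/T)}\Bigr)\ \le\ \kappa\ \le\ O(k)
\]
for all $T\le n-2$ and $\eps\le 10^{-3}$ with $k\le n^{0.001}$.
The two bounds match when $T=\Omega(n)$.
In the notation of \cite{akutsu23}, and for errors in this range, the optimal
exponent is therefore $\Theta(K)$ rather than $(2K+11)^c$.
Moreover, both hypotheses of that paper, a bounded number of removed trees
and an error bounded away from zero, are necessary for polynomial size.
The upper bound adapts the randomized circuit of Kulikov and Podolskii.
The main contribution is the lower bound, which makes no assumption on how
the new trees are built.

We add two bounds that hold for every $T$.
If $n^{-O(1)}\le\eps\le 1/(8T)$, then $\kappa$ equals $\min\{n,(n/T)^2\}$ up
to a factor $O(\log n)$.
If $\eps=0$, then $\kappa\ge n/\sqrt{40T}$, so that removing two trees without
errors may require $s^{\Omega(\sqrt n)}$ nodes.

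\section{Preliminaries}

All variables are Boolean. Each internal node of a decision tree tests one
variable, each leaf is labeled 0 or 1, and the \emph{size} of the tree is its
number of nodes. We may assume that no path tests a variable twice.
A \emph{bag} consists of an odd number of trees and outputs their majority
vote. Its \emph{depth} is the largest depth of its trees.
Its \emph{error} for a function $f$ under a distribution is the probability
that its output differs from $f$.
Adding the two constant trees 0 and 1 to a bag does not change its output.

Throughout the paper, $n=2m-1$, $T=2M-1\le n-2$, and $L=n/T$.
All implied constants are absolute.

\begin{definition}
The \emph{exponent} $\kappa(n,T,\eps)$ is the infimum of the numbers $\kappa$
such that the following holds for all sufficiently large $s$.
For every bag ${\cal T}$ of $n$ trees of size at most $s$, on any number of
variables, and every distribution on its inputs, some bag of $T$ trees of
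size at most $s^{\kappa}$ has error at most $\eps$ for ${\cal T}$.
\end{definition}

Our lower bounds are derived from bags $(t_1,\ldots,t_T)$ on $\{0,1\}^n$ that
approximate the majority function $\Maj$. For such a bag we write
\[
F(x)=\sum_{j=1}^{T}t_j(x)-(M-1),\qquad Y(x)=\sum_{i=1}^n x_i-(m-1).
\]
Then $1-M\le F\le M$, and the bag is correct on $x$ if and only if $F(x)$ and
$Y(x)$ are both at least 1 or both at most 0.
The set $\{x: Y(x)=y\}$ is called \emph{layer $y$}.
Layers 0 and 1 have the same cardinality, and $\nu$ denotes the uniform
distribution on their union.

Let $x^i$ be $x$ with its $i$th bit flipped.
Let $\partial_i f(x)$ be the value of $f$ with $x_i$ set to 1 minus its value
with $x_i$ set to 0, and let $\partial_S=\prod_{i\in S}\partial_i$.
The degree and the monomials of a function are those of its multilinear
polynomial. A tree of depth $d$ has degree at most $d$.
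For a subcube $Q$, the symbols $\E_Q$ and $\Var_Q$ refer to the uniform
distribution on $Q$.

\begin{lemma}\label{lem:count}
Let $t$ be a tree of depth at most $d$. For every $x$ we have
$\sum_i|\partial_i t(x)|\le d$, and at most $2^r\binom{d}{r}$ sets $S$ of
cardinality $r$ satisfy $\partial_S t(x)\ne0$.
\end{lemma}
\begin{proof}
Flipping a variable that is not tested on $x$ does not change $t(x)$, which
gives the first claim.
For the second, write $t$ as a sum of indicator functions of leaves.
A leaf contributes to $\partial_S t(x)$ only if its path tests all of $S$ and
agrees with $x$ outside $S$.
The path and the set $S$ are then determined by the $r$ depths at which $S$
is tested and the $r$ answers given there.
\end{proof}

\section{Reducing $n$ trees to $T$ trees while allowing small errors}
\label{sec:upper}

In this section, we prove the upper bound.
As in \cite[Theorem 9]{kulikov19}, the votes are split into blocks, each
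block is sorted, and only its middle part is kept.
The \emph{margin} of a set of trees is the number of trees that output 1
minus the number that output 0.

Consider a block of $\ell$ trees, and let $1\le h<\ell$ with
$h\equiv\ell\pmod 2$.
For each integer $\theta$ with $(\ell-h)/2<\theta\le(\ell+h)/2$, form a tree
that evaluates the trees of the block one after another and outputs 1 if at
least $\theta$ of them do.
These $h$ trees have size at most $s^{\ell}$, and their margin is the margin
of the block truncated to $[-h,h]$.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/2$ and $b=\lceil 32L^2\ln((n-T+1)/\eps)\rceil$.
For every bag of $n$ trees of size at most $s$ and every distribution, there
is a bag of $T$ trees of size at most $s^{\min\{n,2b\}}$ with error at most
$\eps$.
\end{theorem}
\begin{proof}
If $2b\ge n$, merge all trees into one and add pairs of constant trees.
Otherwise, partition the trees uniformly at random into blocks of prescribed
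cardinalities between $b$ and $2b$.
Replace the first $n-T$ blocks, or all blocks if there are fewer, as described
above, using some $h\in[\ell/(2L),\ell/L]$ of the right parity.
At most $T$ trees remain: each replacement saves at least one tree, and
replacing all blocks leaves at most $n/L=T$ trees.
Their number is odd, so we can pad the bag to $T$ trees.

Fix an input, and let $v$ be the margin of the original bag divided by $n$.
By symmetry, assume $v>0$.
Call each replaced block a \emph{part}, and let the remaining trees, if any,
form one more part.
By Hoeffding's inequality for sampling without replacement
\cite{hoeffding63}, the margin per tree of a given part is at least
$v+1/(4L)$ with probability at most $\exp(-b/(32L^2))\le\eps/(n-T+1)$.
The same bound holds for its being at most $v-1/(4L)$.
\begin{itemize}
\item If $v\le 1/(4L)$, then with probability at least $1-\eps$ no replaced
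block has margin above its $h$, and the total margin does not decrease.
\item If $v>1/(4L)$, then with probability at least $1-\eps$ every part has a
positive margin, and this remains true after truncation.
\end{itemize}
Hence every input is misclassified with probability at most $\eps$.
By averaging, some partition has error at most $\eps$ under the given
distribution.
\end{proof}

\section{From the majority function to a general bag of trees}

The trees built above use the original trees as black boxes.
The next lemma shows that, in the worst case, looking inside them does not
help. It is an instance of the standard random restriction method.

\begin{lemma}\label{lem:lift}
Let $\mu$ be a distribution on $\{0,1\}^n$ and let $\eps\ge0$.
Suppose that every bag of $T$ trees with error at most $2\eps$ for $\Maj$
under $\mu$ has depth at least $d$.
Then, for every $s\ge32$, there are a bag ${\cal T}$ of $n$ trees of size at
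most $s$ and a distribution under which every bag of $T$ trees with error at
most $\eps$ for ${\cal T}$ has at least
$\frac12(s/16)^d\ge\frac12 s^{d/5}$ nodes in total.
In particular, $\kappa(n,T,\eps)\ge d$.
\end{lemma}
\begin{proof}
Let $q$ be the power of two with $s/8<q\le s/4$.
Take $n$ disjoint groups of variables, each with $\log_2q$ address bits and
$q$ data bits.
The $i$th tree of ${\cal T}$ outputs the addressed data bit of group $i$.
It has $4q-1$ nodes.
Let $\rho$ be the restriction that fixes all address bits and all unaddressed
data bits uniformly at random.
It turns ${\cal T}$ into the majority of the $n$ free bits.
To draw an input, draw $\rho$ and then draw the free bits from $\mu$.

Consider a root-to-leaf path in a competing bag.
Let $Z=0$ if $\rho$ contradicts the path, and otherwise let $Z=(q/2)^f$, where
$f$ is the number of free bits on the path.
This is a product of independent factors, one for each group.
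If the path tests $a$ data bits of a group, then the factor has expectation at
most
\[
2^{-a}+\frac{a}{q}\cdot2^{-(a-1)}\cdot\frac q2=(1+a)2^{-a}\le1 .
\]
Thus the path survives with at least $d$ free bits with probability at most
$(2/q)^d$.
If the bag has fewer than $\frac12(q/2)^d$ nodes, then with probability more
than $1/2$ its restriction has depth less than $d$.
With probability at least $1/2$, the restriction also has error at most
$2\eps$ under $\mu$. This contradicts the hypothesis.
\end{proof}

\section{Lower bound for bags that make small errors}
\label{sec:lower}

In this section, we prove our main result.
By Lemma~\ref{lem:lift}, it suffices to bound the depth $d$ of a bag that has
a small error for $\Maj$ under $\nu$.

\subsection{Basic idea}

For the bag of Section~\ref{sec:upper}, $F$ usually equals $Y$ near the middle
layers. It must stop doing so further out, because $|F|\le M$.
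We show that every shallow bag behaves in a similar way.

First, at most points near the middle layers, $F$ looks like $\lambda Y$ plus
a bounded offset, for a positive integer $\lambda$ that we call the slope.
The slope may depend on the point, so we pass to a large subcube on which it
is essentially constant.

Next, we bias all free variables by $\beta\approx1/(\lambda L)$.
Then $\lambda Y$ leaves the range of $F$, and the offset $F-\lambda Y$ becomes
huge.
A single tree can distinguish this bias from no bias only with error
$\exp(-O(d\beta^2))$.
We therefore expect the offset to move by one with at least about this
probability even without the bias, and $\lambda$ such moves cause an error.
This suggests $\ln(1/\eps)=O(\lambda d\beta^2)=O(d/L^2)$.
The difficulty is that the offset depends on all trees together, so that the
bound for one tree does not apply to it.
Lemma~\ref{lem:bias} overcomes this by using the integrality of the offset.
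It is the only step that loses the factor $\ln(2L)$.

Finally, slope 1 is too small for this argument when $T$ is close to $n$.
That case is handled by Lemma~\ref{lem:one}.

\subsection{Details of the proof}

Up to Theorem~\ref{thm:main}, we assume that $n$ is sufficiently large, and we
fix a bag of depth at most $d$ that has error at most $\eps$ for $\Maj$ under
$\nu$, where
\begin{equation}\label{eq:range}
1\le d\le n^{0.001},\qquad T\ge n^{0.999},\qquad
\exp(-n^{0.001})\le\eps\le1/500 .
\end{equation}
The \emph{band} is the union of the layers $y$ with $|y|\le n^{0.1}$.
Let $\sigma_v(x)$ be the number of indices $i$ with $\partial_iF(x)\ne v$.

\begin{definition}
A point $x$ is \emph{good with slope $\lambda$} if $\lambda$ is a positive
integer, $\sigma_\lambda(x)\le n^{3/4}$, and
$-\lambda<F(x)-\lambda Y(x)\le0$.
The slope is \emph{steep} if $\lambda L\ge2$.
\end{definition}

By Lemma~\ref{lem:count}, a slope satisfies $\lambda(n-n^{3/4})\le Td$.
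Hence $\lambda\le 2d/L$.

\begin{lemma}\label{lem:good}
In each layer of the band, all but a fraction $40\eps$ of the points are good.
\end{lemma}
\begin{proof}
Let $x$ be in layer $y$, and let $w=\lfloor n^{0.4}\rfloor$.
Choose distinct random positions $i_1,\ldots,i_{2w}$ of ones and
$j_1,\ldots,j_{2w}$ of zeros of $x$.
Obtain $x'$ from $x$ by flipping $i_1,\ldots,i_y$ if $y\ge0$, and
$j_1,\ldots,j_{|y|}$ otherwise.
Obtain $x''$ from $x'$ by flipping both $i_h$ and $j_h$ for each $h$ in a
uniformly random subset of $\{w+1,\ldots,2w\}$.
The points $x'$ and $x''$ lie in layer 0, and flipping $j_w$ in them gives two
points in layer 1.
If $x$ is uniform in its layer, so is each of these four points, and the
probability that the bag errs on one of them is at most $4\eps$.
Hence, for all but a fraction $40\eps$ of the points $x$, the bag is correct
on all four with probability at least $0.9$.
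We show that every such $x$ is good.

Put $a_i=\partial_iF(x)$ and $A(z)=F(x)+\sum_ia_i(z_i-x_i)$.
We have $F=A$ on the subcube through $x$ spanned by the chosen positions,
unless these contain a set $S$ with $|S|\ge2$ and $\partial_SF(x)\ne0$.
By Lemma~\ref{lem:count}, this happens with probability at most
\[
\sum_{r\ge2}T\,2^r\binom dr\Bigl(\frac{5w}{n}\Bigr)^r=O(d^2n^{-0.2})=o(1).
\]
Since $\sum_i|a_i|\le Td$, we have $|a_{j_w}|\le30d$ with probability at least
$0.9$.
When $F=A$ on the subcube, correctness gives $A(x'')\le0<A(x'')+a_{j_w}$.
Therefore
\begin{equation}\label{eq:small}
\Pr[-30d<A(x'')\le0]\ge0.7 .
\end{equation}

Let $\eta$ be the fraction of the pairs $(i,j)$ with $x_i=1$ and $x_j=0$ for
which $a_i\ne a_j$. Suppose that $\eta>n^{-1/4}/2$.
Since $w^2=o(n)$, the chosen positions can be coupled with independent ones
with probability $1-o(1)$.
So, with probability $1-o(1)$, at least $n^{0.15}/5$ of the differences
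$a_{j_h}-a_{i_h}$ with $h>w$ are nonzero.
By the Littlewood--Offord inequality of Erd\H{o}s \cite{erdos45}, the sum of a
uniformly random subset of $N$ nonzero reals takes any given value with
probability at most $N^{-1/2}$.
The probability in (\ref{eq:small}) is then $O(dn^{-0.075})+o(1)=o(1)$, a
contradiction.

Thus $\eta\le n^{-1/4}/2$.
Choose $i$ with $x_i=1$ such that $\lambda=a_i$ differs from $a_j$ for at most
a fraction $\eta$ of the zeros $j$.
Then it differs from $a_{i'}$ for at most a fraction
$\eta/(1-\eta)\le2\eta$ of the ones $i'$, and so
$\sigma_\lambda(x)\le n^{3/4}$.
With probability $1-o(1)$, the position $j_w$ and the $|y|$ positions used for
$x'$ all have coefficient $\lambda$.
For an outcome in which, in addition, $F=A$ on the subcube and the bag is
correct on the four points, we get
$F(x)-\lambda y\le0<F(x)-\lambda y+\lambda$. Hence $x$ is good.
\end{proof}

Next we make the slope constant.
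We say that a tree \emph{watches} $i$ at $x$ if it tests the $i$th variable on
input $x$ or on some input $x^l$.
The variables that one tree watches at $x$ can be found and read with at most
$d(d+1)$ queries to $x$.

\begin{lemma}\label{lem:regular}
There is a partition of $\{0,1\}^n$ into subcubes, each with at most
$n^{0.98}$ fixed variables, such that all but a fraction $\exp(-n^{0.01})$ of
the points $x$ satisfy the following, where $Q(x)$ is the subcube containing
$x$:
\begin{enumerate}
\item[(R1)] each free variable of $Q(x)$ is watched at $x$ by at most
$n^{0.05}$ trees;
\item[(R2)] $|\E_{Q(x)}Y|\le\sqrt n$;
\item[(R3)] $|\sigma_v(x)-\E_{Q(x)}\sigma_v|\le n^{3/4}$ for $v=1,\ldots,2d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sample $\lceil n^{0.97}\rceil$ trees of the bag independently, and read all
variables that they watch at $x$.
This procedure is a decision tree of depth at most $n^{0.98}$, and its leaves
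form the partition.
A variable watched by more than $n^{0.05}$ trees stays unread with probability
at most $\exp(-n^{0.02})$.
Hence we can fix a sample for which (R1) fails on a fraction at most
$\delta=n\exp(-n^{0.02})$ of the points.
By Azuma's inequality for the sum of the answers, (R2) fails on a fraction at
most $2\exp(-n^{0.02})$.

If a tree $t$ does not watch $i$ at $x$, then
$\partial_lt(x)=\partial_lt(x^i)$ for all $l$.
For any tree, this equality fails for at most $2d$ indices $l$.
So if $x$ satisfies (R1) and $i$ is free in $Q(x)$, then
$|\sigma_v(x)-\sigma_v(x^i)|\le2dn^{0.05}$.

For a uniform $x$, reveal first $Q(x)$ and then $x_1,\ldots,x_n$.
This writes $\sigma_v(x)-\E_{Q(x)}\sigma_v$ as a sum of martingale differences
$Z_1,\ldots,Z_n$.
Here $Z_i=0$ if $i$ is fixed in $Q(x)$, and otherwise $Z_i$ is a conditional
expectation of $(\sigma_v(x)-\sigma_v(x^i))/2$.
For $p=n^{0.01}$, it follows that
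$\|Z_i\|_p\le2dn^{0.05}+n\delta^{1/p}\le n^{0.06}$.
Burkholder's inequality \cite{burkholder88}, in the form
$\|\sum_iZ_i\|_p\le(p-1)(\sum_i\|Z_i\|_p^2)^{1/2}$ for $p\ge2$, gives
$\|\sum_iZ_i\|_p\le n^{0.57}$.
By Markov's inequality, (R3) fails on a fraction at most $2d\,n^{-0.18p}$.
The three fractions add up to less than $\exp(-n^{0.01})$.
\end{proof}

We call the points satisfying (R1)--(R3) \emph{regular}.
Let $\alpha$ be the fraction of the band that consists of good points with a
steep slope.

\begin{lemma}\label{lem:cube}
If $\alpha\ge\eps$, then there are a subcube $Q$ of the partition with
$|\E_QY|\le\sqrt n$ and a steep slope $\lambda$ such that $G=F-\lambda Y$ has
the following properties:
\begin{enumerate}
\item[(a)] $\Var_QG\le n^{0.9}$;
\item[(b)] in the intersection of $Q$ with any layer of the band, all but a
fraction $n^2\eps/\alpha$ of the points satisfy $-\lambda<G\le0$.
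\end{enumerate}
\end{lemma}
\begin{proof}
Use the uniform measure on the cube.
The band has measure at least $2/n$, and $\alpha\ge\exp(-n^{0.001})$.
So the subcubes that contain a regular good point with a steep slope have
total measure at least $\alpha/n$.
Let $X$ be the set of points of the band that are not both good and regular.
Its measure is at most $41\eps$.
By Markov's inequality, one of these subcubes, $Q$, has at most a fraction
$123n\eps/\alpha$ of its points in $X$, and at most a fraction
$3n\exp(-n^{0.01})/\alpha\le n^{-3}$ of irregular points.

Let $\lambda$ be the steep slope of a regular good point of $Q$.
By (R2) and (R3), $|\E_QY|\le\sqrt n$ and $\E_Q\sigma_\lambda\le2n^{3/4}$.
Hence every regular point of $Q$ has $\sigma_\lambda\le3n^{3/4}$, and if it is
good, its slope must be $\lambda$.
Each layer of the band contains a fraction $\Omega(n^{-1/2})$ of $Q$, which
proves (b).

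At a regular point, (R1) gives $|\partial_iG|\le2n^{0.05}$ for every free $i$.
By the Poincar\'e inequality,
\[
\Var_QG\le\sum_{i\ \mathrm{free}}\E_Q(\partial_iG)^2
\le2n^{3/4}\cdot4n^{0.1}+n^{-3}\cdot n\cdot(2n)^2\le n^{0.9}. \qedhere
\]
\end{proof}

In the next two lemmas, $Q$, $\lambda$, and $G$ are as in
Lemma~\ref{lem:cube}, and all functions are restricted to $Q$. Put
\[
\beta=\frac{0.9}{\lambda L},\qquad
\Gamma=(1+d\beta^2)\ln\frac1\beta,\qquad
H_b=\prod_{v=0}^{b-1}(G+v).
\]
Note that $0.45/d\le\beta\le0.45$ and $\lambda\beta n=0.9T$.
Let $\E_z$ be the expectation when the free variables are independent and
equal to 1 with probability $1/2+z$.
The expectation of any function is a polynomial in $z$, so $\E_z$ is defined
for complex $z$ as well. Let $\Phi_b(z)=\E_zH_b$.

\begin{lemma}\label{lem:bias}
For $1\le b\le2\lambda$,
\[
|\Phi_b(\pm\beta)-\Phi_b(0)|\le e^{23b\Gamma}\,\Var_QH_b+(T/100)^b .
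\]
\end{lemma}
\begin{proof}
Write $H=H_b$ and $\Phi_b(z)=\sum_rc_rz^r$.
By Taylor's formula for the multilinear polynomial of $H$, we have
$c_r=\sum_{|S|=r}\E_Q\partial_SH$.
The function $\partial_SH$ is integer-valued, so
$|\partial_SH|\le(\partial_SH)^2$.
Since $H$ has degree at most $bd$, Parseval's identity for its Fourier
coefficients $\hat H(U)$ gives, for $r\ge1$,
\begin{equation}\label{eq:low}
|c_r|\le\sum_{|S|=r}\E_Q(\partial_SH)^2
=4^r\sum_U\binom{|U|}{r}\hat H(U)^2\le4^r\binom{bd}{r}\Var_QH .
\end{equation}

For large $r$ we use a bound on $\Phi_b$ in the disc $|z|\le2\beta$.
Consider a subcube $Q'$ of $Q$ with at most $bd$ further fixed variables.
Let $N'$ be its dimension and $y_0=\E_{Q'}Y$, so that $|y_0|\le2\sqrt n$.
With $\E_z$ taken over the free variables of $Q'$,
\[
\E_ze^{\tau Y}=e^{\tau y_0}\bigl(\cosh(\tau/2)+2z\sinh(\tau/2)\bigr)^{N'} .
\]
For $1\le\ell\le b$ and $|\tau|=\ell/(\beta n)$, its absolute value is at most
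$\exp(|\tau y_0|+n|\tau|^2+4\beta n|\tau|)\le e^{6\ell}$.
Cauchy's estimate in $\tau$ yields
$|\E_z(\lambda Y)^\ell|\le(e^6\lambda\beta n)^\ell\le(e^6T)^\ell$ on $Q'$.

Now expand $H=\prod_v((F+v)-\lambda Y)$.
A product of $b-\ell$ factors $F+v$ is a linear combination of trees of depth
at most $bd$, with coefficients of total absolute value at most
$(2T)^{b-\ell}$.
In one such tree, the weights that $\E_z$ assigns to the leaves have total
absolute value at most
\[
\bigl(|\tfrac12+z|+|\tfrac12-z|\bigr)^{bd}\le(1+4|z|^2)^{bd/2}
\le e^{8bd\beta^2}.
\]
Applying the moment bound at each leaf and using $2+e^6<410$, we get
$|\Phi_b(z)|\le W$ in the disc, where $W=(410\,Te^{8d\beta^2})^b$.
Hence $|c_r|\beta^r\le W2^{-r}$.

Let $r_0=\lceil16b(1+d\beta^2)\rceil$.
The terms with $r>r_0$ contribute at most $W2^{-r_0}\le(T/100)^b$.
By (\ref{eq:low}), the terms with $1\le r\le r_0$ contribute at most $\Var_QH$
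times
\[
\sum_{r\le r_0}(4\beta)^r\binom{bd}{r}
\le\beta^{-r_0}(1+4\beta^2)^{bd}\le e^{23b\Gamma}. \qedhere
\]
\end{proof}

The function $H_{2\lambda}$ vanishes when $-\lambda<G\le0$, which holds on
most of the band. The band is only a small part of $Q$, but the next lemma
extends the resulting bound to all of $Q$.

\begin{lemma}\label{lem:spread}
$\E_QH_{2\lambda}^2\le3n^{15\lambda}\eps/\alpha$.
\end{lemma}
\begin{proof}
Let $P=H_{2\lambda}^2$. We have $0\le P\le n^{8\lambda}$, and $P$ is a linear
combination of at most $(2n)^{4\lambda}$ trees of depth at most
$D=4\lambda d<n^{0.1}$.
Let $\phi(y)$ be the average of $P$ over the points of $Q$ in layer $y$.
By Lemma~\ref{lem:cube}(b), $\phi(y)\le n^{8\lambda+2}\eps/\alpha$ for
$|y|\le D$.

Let $x$ be a uniform point of $Q$ in layer 0, let $i_1,\ldots,i_r$ be distinct
random free positions of zeros of $x$, and let $S=\{i_1,\ldots,i_r\}$.
For $J\subseteq\{1,\ldots,r\}$, let $x_J$ be obtained by flipping the $i_h$
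with $h\in J$. This point is uniform in layer $|J|$ of $Q$.
Hence the $r$th forward difference of $\phi$ is
$\Delta^r\phi(0)=\E\,\partial_SP(x)$, which vanishes for $r>D$.
For $r\le D$ we use
\[
|\partial_SP(x)|\le\sum_JP(x_J)\cdot{\bf 1}[\partial_SP(x_J)\ne0].
\]
Given $x_J$, the $i_h$ are distinct uniformly random free positions, of ones
for $h\in J$ and of zeros for $h\notin J$.
So $S$ equals any given set with probability at most $r!\,(3/n)^r$.
By Lemma~\ref{lem:count}, the conditional probability that
$\partial_SP(x_J)\ne0$ is at most $(2n)^{4\lambda}(6D/n)^r$.
Summing over $J$ gives
\[
|\Delta^r\phi(0)|\le n^{15\lambda}\,\frac{\eps}{\alpha}
\Bigl(\frac{12D}{n}\Bigr)^r .
\]
Newton's formula $\phi(y)=\sum_r\binom yr\Delta^r\phi(0)$ now shows that
$\phi(y)\le n^{15\lambda}(\eps/\alpha)e^{12D|y|/n}$ for all $y\ge0$.
Exchanging zeros and ones gives the same bound for $y<0$.
Finally, $\E_Qe^{12D|Y|/n}\le3$ because $|\E_QY|\le\sqrt n$ and
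$D=o(\sqrt n)$.
\end{proof}

\begin{proposition}\label{prop:steep}
If $\alpha\ge\eps$, then $\ln(n\alpha/\eps)=O(d\ln(2L)/L^2)$.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:bias} twice. First let $b=1$, so that $H_1=G$.
Since $Q$ has at least $n-n^{0.98}$ free variables,
\[
\Phi_1(-\beta)-\Phi_1(\beta)\ge2\lambda\beta(n-n^{0.98})-T\ge0.7T .
\]
Together with Lemma~\ref{lem:cube}(a), this gives
$0.34T\le e^{23\Gamma}n^{0.9}$, and hence $\Gamma\ge0.003\ln n$.
On the other hand, $\ln(1/\beta)\le0.001\ln n+1\le\Gamma/2$. Therefore
\begin{equation}\label{eq:gamma}
0.003\ln n\le\Gamma\le2d\beta^2\ln(1/\beta).
\end{equation}

Next let $b=2\lambda$.
The function $H=H_b$ is a product of an even number of consecutive integers,
so $0\le H\le H^2$.
Under the bias $\beta$, Chebyshev's inequality shows that $Y\ge0.95\beta n$
with probability at least $1/2$.
In that case $G\le M-0.85T$, and every factor of $H$ is at most $-T/4$.
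Thus $\Phi_b(\beta)\ge\frac12(T/4)^b$.
Both $\Phi_b(0)$ and $\Var_QH$ are at most $\E_QH^2$.
Lemmas~\ref{lem:bias} and~\ref{lem:spread} give
\[
1\le\tfrac12(T/4)^b-(T/100)^b\le2e^{46\lambda\Gamma}\,\E_QH^2
\le6e^{46\lambda\Gamma}n^{15\lambda}\eps/\alpha .
\]
By (\ref{eq:gamma}), we conclude that
\[
\ln\frac{n\alpha}{\eps}=O(\lambda\Gamma)
=O\Bigl(\frac{d\ln(2\lambda L)}{\lambda L^2}\Bigr)
=O\Bigl(\frac{d\ln(2L)}{L^2}\Bigr). \qedhere
\]
\end{proof}

It remains to treat good points of slope 1, at which $F=Y$.
We use the following form of the Gotsman--Linial conjecture, proved in
\cite{openai26}: if $f$ is the sign of a polynomial of degree at most $g$ in
$N\ge g$ Boolean variables, then $\sum_i\Pr[f(x)\ne f(x^i)]\le8g\sqrt N$ for
uniform $x$.
It is needed only for the term $\ln(n-T)$ in the case $T>n/2$.
The decomposition by disjoint monomials below is the one used by Razborov and
Viola \cite{razborov13}.
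The link between sensitivity bounds and anti-concentration is also known; see
\cite{grebennikov26,meka16}.

\begin{lemma}\label{lem:one}
Let $\xi$ be the fraction of the band on which $F\ne Y$.
Then $\xi\ge2^{-d-1}$. If $\xi<1/4$, then $\ln(n-T)=O(d)$.
\end{lemma}
\begin{proof}
Let $u=F-Y$.
Since $F$ takes at most $T+1$ values, $u$ is not constant on any subcube with
fewer than $n-T$ fixed variables.
We also note the following.
If the cube is partitioned into subcubes of dimension at most $n^{0.05}$, then
those contained in the band cover a fraction $1-o(1)$ of it, because the layers
of the band have asymptotically equal cardinalities.

Take a monomial of $u$ of maximum degree, and fix the other variables in all
possible ways. The monomial keeps its coefficient, so $u$ is nonzero somewhere
on each of the resulting subcubes. This gives $\xi\ge(1-o(1))2^{-d}$.

For the second claim, let $R=2^{10}d^34^d$.
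It suffices to show that $Rd^2<(n-T)^{0.05}$ implies $\xi\ge1/4$.
As long as the current restriction of $u$ does not have $R$ disjoint monomials
of its maximum degree, branch on all variables of a maximal disjoint family of
such monomials.
Each round lowers the degree, so at most $Rd^2$ variables are fixed in total
and the restriction never becomes constant.
Hence each branch ends with $R$ disjoint monomials of the maximum degree $g$,
where $1\le g\le d$.
Branch also on all variables outside these monomials.
This partitions the cube into subcubes of dimension at most $Rd\le n^{0.05}$.

On one of these subcubes, let $f$ be the sign of $u^2-1/2$.
Resampling the variables of one of the $R$ monomials changes $f$ with
probability at least $2^{-g}\Pr[u=0]$.
This probability is at most the sum of $\Pr[f(x)\ne f(x^i)]$ over these
variables. Therefore $R\,2^{-g}\Pr[u=0]\le16g\sqrt{Rg}$, that is,
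$\Pr[u=0]\le1/2$. It follows that $\xi\ge1/2-o(1)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large, $T\le n-2$, and $0<\eps\le10^{-3}$.
Suppose that $k=(n/T)^2\ln((n-T)/\eps)$ is at most $n^{0.001}$. Then
\[
\Omega\Bigl(\frac{k}{\ln(2n/T)}\Bigr)\le\kappa(n,T,\eps)\le O(k).
\]
In particular, $\kappa(n,T,\eps)=\Theta(\ln((n-T)/\eps))$ if $T=\Omega(n)$.
Moreover, for every $s\ge32$ there are a bag of $n$ trees of size at most $s$
and a distribution such that every bag of $T$ trees with error at most $\eps$
has $\frac12s^{\Omega(k/\ln(2n/T))}$ nodes in total.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
By Lemma~\ref{lem:lift}, it suffices to show that a bag of depth $d$ with error
at most $\eps'=2\eps$ for $\Maj$ under $\nu$ has $d=\Omega(k/\ln(2L))$.
We may assume $d\le n^{0.001}$.
Then (\ref{eq:range}) holds with $\eps'$ in place of $\eps$, and the preceding
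results apply.

\begin{description}
\item[Case $T\le n/2$:]
Every slope is steep, so $\alpha\ge1/2$ by Lemma~\ref{lem:good}.
Proposition~\ref{prop:steep} gives $\ln(n/(4\eps))=O(d\ln(2L)/L^2)$, as
required.

\item[Case $T>n/2$ and $\xi\ge80\eps'$:]
A good point with $F\ne Y$ has slope at least 2, which is steep.
Hence $\alpha\ge\xi-40\eps'\ge\xi/2\ge\max\{\eps',2^{-d-2}\}$.
Proposition~\ref{prop:steep} gives $\ln(n/\eps)=O(d)$.

\item[Case $T>n/2$ and $\xi<80\eps'$:]
Here $\xi<1/4$, and Lemma~\ref{lem:one} gives both $\ln(1/\eps)=O(d)$ and
$\ln(n-T)=O(d)$. \qedhere
\end{description}
\end{proof}

\begin{remark}
The exponent does not increase when $T$ or $\eps$ increases.
So if $\eps\le10^{-3}$ and $k>n^{0.001}$, the theorem still gives
$\kappa\ge n^{\Omega(1)}$.
It follows that, along any sequence of parameters with $\eps\le10^{-3}$ and
$n\to\infty$, the exponent is bounded if and only if $n-T$ and $1/\eps$ are
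both bounded.
\end{remark}

\section{Lower bounds for an arbitrary number of trees}

Theorem~\ref{thm:main} is sharp only when $k$ is a small power of $n$.
In this section, we give two bounds that have no such restriction.
Again $n$ is sufficiently large.
The first one is a version, for two adjacent layers, of the inequality of
O'Donnell and Servedio for decision trees \cite{odonnell07}.

\begin{theorem}
If $\eps\le1/(8T)$, then $\kappa(n,T,\eps)\ge\min\{n/10,L^2/36\}$.
If also $\eps\ge n^{-O(1)}$, this is tight up to a factor $O(\log n)$.
\end{theorem}
\begin{proof}
Consider a bag of depth $d\le n/10$ with error at most $2\eps$ for $\Maj$
under $\nu$.
The average of $F$ on layer 1 exceeds its average on layer 0 by at least
$1-4\eps M\ge1/2$.
Now run one tree on a uniform point of either layer.
After any sequence of answers, the two probabilities that the next answer is 1
lie in $[1/3,2/3]$ and differ by at most $2/n$.
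By the chain rule, the relative entropy between the two distributions on
leaves is at most $18d/n^2$.
By Pinsker's inequality, the two averages of the tree differ by at most
$3\sqrt d/n$.
Hence $3T\sqrt d/n\ge1/2$, that is, $d\ge L^2/36$.
Lemma~\ref{lem:lift} and Theorem~\ref{thm:upper} complete the proof.
\end{proof}

For bags without errors we use a lemma of Heged\H{u}s \cite{hegedus09}, which
Hrube\v{s} et al.\ applied to depth-two threshold circuits \cite{hrubes19}.
We recall its short proof in the form that we need.

\begin{lemma}\label{lem:hegedus}
Let $p$ be a prime, and let $P:\{0,1\}^n\to\mathbb{Z}$ have degree at most
$D<p$. If $P$ vanishes on all points with exactly $w$ ones, where
$D\le w\le n-D$, then $p$ divides $P(z)$ for every $z$ with $w+p$ or $w-p$
ones.
\end{lemma}
\begin{proof}
By symmetry, let $z$ have $w+p$ ones.
Select $p+D$ of them, and write $P$ as an integer polynomial in the indicators
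of flipping the selected positions. Its constant term is $P(z)$.
The sum of $P$ over all ways of flipping exactly $p$ of them is zero.
A monomial of degree $j$ is counted $\binom{p+D-j}{D}$ times in this sum.
Modulo $p$, this number is 1 for $j=0$ and 0 for $1\le j\le D$.
\end{proof}

We also need primes $p,q\in[0.3n,0.4n]$ such that $r=p+q-1$ is prime.
They exist for large $n$ by the Hardy--Littlewood asymptotic formula for the
forms $p$, $q$, and $p+q-1$ \cite[Corollary 1.7]{green10}.
There is no local obstruction, since all three forms equal 1 at $(1,1)$.

\begin{theorem}
Every bag of $T\le n-2$ trees that represents $\Maj$ on $n$ variables has
depth at least $n/\sqrt{40T}$.
Consequently, $\kappa(n,T,0)\ge n/\sqrt{40T}$.
\end{theorem}
\begin{proof}
Suppose that the depth $d\ge1$ satisfies $Td^2<n^2/40$.
Let $\Lambda=\lfloor Td/m\rfloor$, so that $\Lambda d<n/20$.
Let $V_y$ be the set of values of $u=F-Y$ on layer $y$.
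By Lemma~\ref{lem:count}, each point of layer 0 or 1 has a neighbor in the
other of these layers at which $F$ differs by at most $\Lambda$.
Correctness then gives $V_1\subseteq[0,\Lambda)$ and
$V_0\subseteq(-\Lambda,0]$.

We pass through the layers $1$, $1-p$, $q$, $0$, in steps of length $p$, $r$,
$q$. At a layer $y$ with $V_y\subseteq V_1$, we apply
Lemma~\ref{lem:hegedus} to $\prod_{v\in V_y}(u-v)$, which has degree less than
$n/20$.
It shows that each value $v'$ of $u$ on the next layer is congruent to some
$v\in V_1$ modulo the length of the step. In fact $v'=v$ each time:
\begin{itemize}
\item on layer $1-p$ we have $1-M\le F\le0$, so $p-M\le v'<p$, and
$|v'-v|<p$ because $2p>M+\Lambda$;
\item on layer $q$ we have $1\le F\le M$, so $|v'|\le0.4n$ and $|v'-v|<r$;
\item on layer 0 we have $|v'-v|<2\Lambda<q$.
\end{itemize}
Thus $V_0\subseteq V_1$.
Complementing the inputs and outputs of all trees gives $V_1\subseteq V_0$.
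Hence $V_0=V_1=\{0\}$.

A point $x$ with $Y(x)\ge2$ has more than $n^2/8$ pairs of ones.
By Lemma~\ref{lem:count}, at most $2Td^2<n^2/20$ pairs $\{i,j\}$ have
$\partial_i\partial_ju(x)\ne0$.
For any other pair of ones, $u(x)=u(x^i)+u(x^j)-u((x^i)^j)$.
By induction on the layer, $u(x)=0$ whenever $Y(x)\ge0$.
Then $F(1,\ldots,1)=m>M$, a contradiction.
The second claim follows from Lemma~\ref{lem:lift} with $\mu$ uniform and
$\eps=0$.
\end{proof}

\section{Concluding remarks}

In this paper, we determined the cost of approximating a general bag of $n$
decision trees by a bag of $T$ trees.
When a constant fraction of the trees is kept, and the error is in the range
of Theorem~\ref{thm:main}, the size is raised to the power
$\Theta(\log((n-T)/\eps))$.
For smaller $T$, the exponent gains a factor of about $(n/T)^2$.
This cost comes from the requirement that all trees have equal votes.
With weighted votes, a block of $\ell$ trees can be replaced without error by
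$\lceil\log_2(\ell+1)\rceil$ trees that output the binary digits of its vote
count.

Some gaps remain.
We do not know whether the factor $\ln(2n/T)$ in Theorem~\ref{thm:main} can be
removed, and we have not tried to optimize the constants in its hypotheses.
Our bounds also do not determine the exponent for bags that make no errors.
These questions are left as open problems.

\end{document}
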